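# Linear confidence bands and the range of motion: optimality up to a sharp log log factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when the mean curves of a functional time series are studied through a uniform band centred at a linear estimator. For a single linear functional it is classical that only a constant factor is lost. For $N$ coordinates we prove that the loss is at most of order $\log\log N$, for every Gaussian error covariance and every symmetric convex class of means. The bound holds even against nonlinear procedures that report only one number: the maximum of the mean over a suitable fixed set or, for Hölder classes, the range of motion (ROM). The order $\log\log N$ cannot be improved, already for Hölder classes. For convex classes without symmetry, the worst loss against nonlinear bands has the exact order $\sqrt{\log N/\log\log N}$.

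## 1 Introduction

The joint angles of a runner form a functional time series, with one curve per stride. Bastian et al. (2024) divide such a series into fatigue phases. Bastian et al. (2025) then construct simultaneous bands for the phase means and use them to assess the ROM, which we take to be the maximum minus the minimum of the mean curve. Once the phases are fixed, these bands are centred at linear functions of the data, as are those of Degras (2011) and Dette et al. (2020). The analyst usually has further knowledge: the curves are smooth, and the changes dismissed as irrelevant are smaller than a threshold $\Delta$. Could a nonlinear method turn this knowledge into a much narrower band? Could an interval aimed at the ROM alone be much shorter still?

For one linear functional the answer is known. Affine procedures are minimax up to a small constant over every convex class (Ibragimov and Khasminskii, 1985; Donoho, 1994a). In the supremum norm, linear estimators are asymptotically minimax for Hölder classes in white noise (Korostelev, 1993; Donoho, 1994b), and Lepski (1993) studies the maximum in that model. Juditsky and Nemirovski (2020) construct estimators from finitely many linear contrasts and prove optimality up to logarithmic factors for classes with a quadratic or spectral description. For an arbitrary class and covariance, the best bound we know applies Donoho's theorem to each of the $N$ coordinates and loses a factor $\sqrt{\log N}$. Lower bounds for nonlinear functionals in general norms were left open by Koltchinskii and Zhilova (2021).

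**Summary of approach.** We stack all recorded values of all strides into one vector
$$X=\mu+\epsilon\in\mathbb R^q,\qquad \epsilon\sim\mathcal N(0,\Sigma),\qquad \mu\in K .$$
The known covariance $\Sigma$ is arbitrary and may be singular, so any dependence within and between strides is allowed. The nonempty convex set $K$ expresses the prior knowledge. For given phases, constancy within a phase, smoothness bounds, bounds $\|\mu_i-\mu_{i-1}\|_\infty\le\Delta$ on irrelevant jumps, and bounds on a gradual drift all define closed convex sets with $K=-K$. The target is $B\mu\in\mathbb R^N$ for a matrix $B$ with rows $b_1,\dots,b_N$, for instance the phase means on a grid.

For a scalar or vector valued map $F$ on $K$, let
$$R(F)=\inf_{\hat F}\sup_{\mu\in K}\big(\mathbb E_\mu\|\hat F(X)-F(\mu)\|_\infty^2\big)^{1/2},$$
where randomized estimators are allowed. Affine estimators are described by
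$$\Phi=\inf_{A,z}\Big\{\sup_{\mu\in K}\|A\mu+z-B\mu\|_\infty+\mathbb E\|A\epsilon\|_\infty\Big\}.\tag{1}$$
Every affine estimator has worst case risk at least $\Phi/2$, by Jensen's inequality and the symmetry of $\epsilon$. Conversely, the Gaussian Poincaré inequality gives $\mathbb E\|A\epsilon\|_\infty^2\le(1+\pi/2)(\mathbb E\|A\epsilon\|_\infty)^2$. Hence the *peaks*
$$F_S(\mu)=\max_{t\in S}\langle b_t,\mu\rangle,\qquad \emptyset\ne S\subset\{1,\dots,N\},$$
satisfy
$$\max_S R(F_S)\le R(B)\le 2\Phi .\tag{2}$$

Our main result reverses this whole chain, for symmetric $K$, up to a constant times
$$\ell_N=1+\lceil\log_2\log_2(2N)\rceil .$$
We then *(i)* replace the peaks by the ROM, *(ii)* show that $\ell_N$ is the correct order, and *(iii)* find the order of $\Phi/R(B)$ without symmetry. Throughout, $c$ and $C$ denote positive absolute constants and $|\cdot|$ is the Euclidean norm.

## 2 Confidence bands for symmetric classes of means

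Suppose that $K=-K$, so that $z=0$ is optimal in (1), and put $\operatorname{bias}(A)=\sup_{\mu\in K}\|(A-B)\mu\|_\infty$. The following band adds the worst case bias to a quantile of the noise, in the spirit of Knafl et al. (1985).

> **Algorithm 1** (Linear band)
> 1. **Choose** $A$ by minimizing the convex function $\operatorname{bias}(A)+\mathbb E\|A\epsilon\|_\infty$.
> 2. **Compute** the $(1-\alpha)$-quantile $q_{1-\alpha}(A)$ of $\|A\epsilon\|_\infty$.
> 3. **Report** $\hat\mu^\pm=AX\pm\big(\operatorname{bias}(A)+q_{1-\alpha}(A)\big)$.

For any $A$ this band is *honest*: it covers $B\mu$ with probability at least $1-\alpha$ for all $\mu\in K$. Fix $\alpha\in(0,1/2)$ and let $w^{\rm lin}_\alpha$ be the infimum of its width over $A$. Markov's inequality and the comparability of the mean and median of a Gaussian seminorm give $c\Phi\le w_\alpha^{\rm lin}\le2\Phi/\alpha$.

Let $w_\alpha(F)$ denote the infimum, over all honest bands or intervals for $F(\mu)$, of the worst case expected maximal width. These competitors may be nonlinear and may have data dependent width.

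**Theorem 1.** *Let $K$ be closed, convex and symmetric. For all $\Sigma$ and $B$,*
$$\Phi\le19\,\ell_N\max_SR(F_S).\tag{3}$$
*Consequently, with a constant $C_\alpha$ depending only on $\alpha$,*
$$\max_Sw_\alpha(F_S)\le w_\alpha(B)\le w^{\rm lin}_\alpha\le C_\alpha\,\ell_N\max_Sw_\alpha(F_S).\tag{4}$$

The proof repeatedly replaces a list of $M$ coordinates by a random sublist of length $\sqrt M$. Approximating a mixture by a random submixture is the soft covering idea of Wyner (1975). The use of the Cauchy–Schwarz inequality follows the constrained risk inequalities of Brown and Low (1996) and Cai and Low (2011).

*Proof.* Put $\mathcal T=\{\pm1,\dots,\pm N\}$ and $b_{-t}=-b_t$. For nonempty $S\subset\mathcal T$ let $G_S(\mu)=\max_{t\in S}\langle b_t,\mu\rangle$. This is the larger of a peak of $\mu$ and a peak of $-\mu$. Fix $e>\sqrt2\max_SR(F_S)$. By symmetry, each $G_S$ has an estimator $\hat G_S$ with root mean squared error at most $e$ on $K$. Averaging out any randomization, we take $\hat G_S$ to be a function of $X$. Since $0\in K$ and $G_S(0)=0$,
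$$\|\hat G_S\|_{L^2(\mathbb P_0)}\le e.\tag{5}$$
We argue in three steps.

*1. A prior made of conditional means of the noise.* By Lemma 1 below there is a random index $\tau\in\mathcal T$, defined jointly with $\epsilon$, such that
$$u=\mathbb E[\epsilon\mid\tau]\in K,\qquad \mathbb E\langle b_\tau,u\rangle\ge\Phi/2 .$$
Define
$$V(M)=\max_{1\le|S|\le M}\mathbb E\,G_S(u).$$
Then $V(M)\ge\Phi/2$ for $M\ge2N$, and $V(1)=0$ because $\mathbb Eu=0$.

For $v$ in the range of $\Sigma$ write $|v|_\Sigma^2=\langle\Sigma^+v,v\rangle$. If $v=\mathbb E[\epsilon\mid E]$ for an event $E$, Jensen's inequality gives
$$\exp(|v|_\Sigma^2)\le\mathbb E\big[\exp\langle\Sigma^+v,\epsilon\rangle\mid E\big]\le\exp(|v|^2_\Sigma/2)/\mathbb P(E).$$
Therefore
$$\big|\mathbb E[\epsilon\mid E]\big|_\Sigma^2\le2\log\big(1/\mathbb P(E)\big).\tag{6}$$

*2. Shortening the list.* We claim that for all positive integers $M,M'$,
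$$V(M)\le V(M')+2e\big(2+M^{1/4}/\sqrt{M'}\big).\tag{7}$$
Let $S$ attain $V(M)$. Let $\rho\in S$ maximize $\langle b_t,u\rangle$ over $S$, chosen as a function of $\tau$. For $p_r=\mathbb P(\rho=r)>0$ put
$$\theta_r=\mathbb E[u\mid\rho=r]=\mathbb E[\epsilon\mid\rho=r].$$
Then $\theta_r\in K$ by convexity, and $\sum_rp_r\langle b_r,\theta_r\rangle=V(M)$.

Let $L_r=d\mathbb P_{\theta_r/2}/d\mathbb P_0$. By (6), $\mathbb E_0L_r^2=\exp(|\theta_r|_\Sigma^2/4)\le p_r^{-1/2}$. Draw independent copies $\rho_1,\dots,\rho_{M'}$ of $\rho$, write $\mathbb E'$ for the expectation over them, and set
$$S'=\{\rho_1,\dots,\rho_{M'}\},\qquad L'=\frac1{M'}\sum_iL_{\rho_i},\qquad L=\sum_rp_rL_r .$$
Independence gives
$$\mathbb E'\|L'-L\|^2_{L^2(\mathbb P_0)}\le\frac1{M'}\sum_rp_r^{1/2}\le\frac{\sqrt M}{M'}.\tag{8}$$

For every realization of the sample we have
$$\frac1{2M'}\sum_i\langle b_{\rho_i},\theta_{\rho_i}\rangle\le\frac1{M'}\sum_iG_{S'}(\theta_{\rho_i}/2)\le\mathbb E_0[\hat G_{S'}L']+e .$$
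Since $G_{S'}$ is convex and positively homogeneous, we also have
$$\mathbb E_0[\hat G_{S'}L]\le\tfrac12\sum_rp_rG_{S'}(\theta_r)+e\le\tfrac12\mathbb E\,G_{S'}(u)+e\le\tfrac12V(M')+e .$$
By (5), the two $\mathbb P_0$-expectations differ by at most $e\|L'-L\|_{L^2(\mathbb P_0)}$. Taking $\mathbb E'$ and using (8) proves (7).

*3. Iteration.* Apply (7) along the sequence
$$2^{2^{\ell_N-1}},\ 2^{2^{\ell_N-2}},\ \dots,\ 4,\ 2,\ 1 .$$
Its first term is at least $2N$. Each of its $\ell_N$ steps costs at most $2e(2+2^{1/4})\le6.4e$. Hence $\Phi\le12.8\,\ell_Ne$, which gives (3).

A band for $B\mu$ yields an interval for $F_S(\mu)$ that is no wider than the band. Thus (4) follows from (3) and Lemma 2 below. ∎

It remains to prove the two lemmas.

**Lemma 1.** *Let $K$ be closed, convex and symmetric. There is a random index $\tau\in\mathcal T$ such that $u=\mathbb E[\epsilon\mid\tau]$ takes values in $K$ and $\mathbb E\langle b_\tau,u\rangle\ge\Phi/2$.*

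*Proof.* Let $h_K(x)=\sup_{\mu\in K}\langle x,\mu\rangle\ge0$ and
$$\Psi=\inf_{(a_t)}\ \mathbb E\max_{t\in\mathcal T}\big\{h_K(b_t-a_t)+\langle a_t,\epsilon\rangle\big\}.$$
The infimum is over the convex set on which all $h_K(b_t-a_t)$ are finite. The objective is convex and invariant under $(a_t)\mapsto(-a_{-t})$, so the infimum is unchanged if we require $a_{-t}=-a_t$. If $A$ has rows $a_1,\dots,a_N$, the objective then dominates both $\operatorname{bias}(A)$ and $\mathbb E\|A\epsilon\|_\infty$. Thus $\Psi\ge\Phi/2$.

As $\tau$ ranges over all random indices, the vectors formed by
$$\pi_t=\mathbb P(\tau=t),\qquad m_t=\mathbb E[\epsilon\mathbf 1\{\tau=t\}]$$
fill a convex set $\mathcal C$. It is compact, because the conditional probabilities of $\tau$ given $\epsilon$ form a weakly compact subset of $L^2$. The objective equals
$$\max_{\mathcal C}\sum_t\{\pi_th_K(b_t-a_t)+\langle a_t,m_t\rangle\}.$$
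This sum is linear in $(\pi,m)$ and convex in $(a_t)$. The minimax theorem (Fan, 1953) therefore allows us to exchange the infimum and the maximum.

Terms with $\pi_t=0$ vanish. For the other terms put $u_t=m_t/\pi_t$. By separation, the infimum over $a_t$ is $\pi_t\langle b_t,u_t\rangle$ if $u_t\in K$, and $-\infty$ otherwise. A maximizing element of $\mathcal C$ gives the required $\tau$. ∎

The second lemma uses a standard intersection of intervals, as in Devroye et al. (2016).

**Lemma 2.** *If $K$ is convex and contains $0$, and $F$ is real valued and positively homogeneous, then $R(F)\le C_\alpha w_\alpha(F)$.*

*Proof.* Take an honest interval with expected length at most $w$. Put $\eta=(1/2-\alpha)/2$ and $\delta=w/(2\eta)$. The midpoint has error at most $\delta$ with probability at least $1/2+\eta$.

For $k\ge1$ simulate independent copies $\epsilon_1,\dots,\epsilon_k$ of $\epsilon$, with average $\bar\epsilon$. The vectors $X/\sqrt k+\epsilon_i-\bar\epsilon$ are independent with law $\mathcal N(\mu/\sqrt k,\Sigma)$. Compute the midpoint from each, take a median and multiply it by $\sqrt k$. By Hoeffding's inequality, the closed interval $I_k$ of radius $\sqrt k\delta$ around this value misses $F(\mu)$ with probability at most $\exp(-2\eta^2k)$.

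Report the midpoint of the first nonempty set $\bigcap_{l\ge k}I_l$. Let $\kappa$ be the first index from which all $I_l$ contain $F(\mu)$. The reported value lies in $I_\kappa$, so its error is at most $2\sqrt\kappa\,\delta$. Finally, $\mathbb E\kappa$ is bounded in terms of $\eta$. ∎

Theorem 1 also applies to other losses. Every norm on $\mathbb R^q$ is within a factor $2$ of some $\|B\cdot\|_\infty$ with $N\le5^q$. Hence the convex program (1) determines the minimax risk up to a factor $C\log(2q)$, for every norm and every closed symmetric convex class. Up to the same factor, one convex Lipschitz functional is as hard to estimate as the whole mean.

## 3 Application to joint angle curves

### 3.1 I: The range of motion of a Hölder curve

Consider one phase, observed on a grid $T$ of $N$ points. Now $X=\mu+\epsilon\in\mathbb R^T$ is the generalized least squares estimator of the phase mean, which is a sufficient statistic. For a metric $d$ on $T$ let
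$$K=\mathcal L=\{\mu:|\mu(t)-\mu(t')|\le d(t,t')\text{ for all }t,t'\in T\}.$$
The choice $d(t,t')=\Lambda|t-t'|^\gamma$ with $\gamma\in(0,1]$ gives a Hölder class.

The functional $\operatorname{ROM}(\mu)=\max\mu-\min\mu$ ignores constant shifts. We therefore measure angles relative to a reference point $t_0\in T$, such as foot contact, and take $(B\mu)(t)=\mu(t)-\mu(t_0)$. A band for $B\mu$ gives an interval for the ROM of at most twice its width.

**Theorem 2.** *For every metric $d$ and every covariance $\Sigma$,*
$$R(\operatorname{ROM})\le4\Phi\le C\ell_NR(\operatorname{ROM}),\qquad w_\alpha^{\rm lin}\le C_\alpha\ell_N\,w_\alpha(\operatorname{ROM}).$$

*Proof.* The first inequality follows from (2). The last follows from the second and Lemma 2. To prove the second, assume $\Phi>0$ and put
$$h=\Phi/4,\qquad K'=\{\mu\in\mathcal L:\|B\mu\|_\infty\le\Phi\},\qquad T'=\{t:d(t,t_0)\ge h\}.$$
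Let $\Phi'$ be the value of (1) for the class $K'$ and the rows in $T'$, with $\Phi'=0$ if $T'$ is empty.

*1. We have $\Phi'\ge\Phi/4$.* Extend a matrix for the smaller problem by zero rows outside $T'$. This increases its bias on $K'$ by at most $h$. Call the extended matrix $A'$ and its bias on $K'$ $\beta$.

The set $\{\mu:\|B\mu\|_\infty\le\Phi\}$ contains $0\in\mathcal L$ in its interior. The support function of $K'$ is thus the infimal convolution of the support functions of this set and of $\mathcal L$, and the infimum is attained. Applying this row by row gives $B-A'=D+GB$, where
$$\sup_{\mu\in\mathcal L}\|D\mu\|_\infty\le\beta,\qquad\|G\|_{\infty\to\infty}\le\beta/\Phi .$$
For any matrix $A$ we have $B-(A'+GA)=D+G(B-A)$. Insert $A'+GA$ into (1) and minimize over $A$. This yields $\Phi\le2\beta+\mathbb E\|A'\epsilon\|_\infty$. Hence $\Phi\le2(\Phi'+h)$, as claimed.

*2. Every peak is a ROM.* For nonempty $S\subset T'$ define the known curve
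$$a(t)=-8\min\{d(t,S),h\}-8\big(h-d(t,t_0)\big)_+ .$$
It vanishes on $S$, satisfies $a(t_0)=-16h$, and obeys
$$-16h+8\min\{d(t,t_0),h\}\le a(t)\le-8\min\{d(t,S),h\}.$$
For $\mu\in K'$ we have $|\mu(t)-\mu(t')|\le8\min\{d(t,t'),h\}$. So $\mu+a$ attains its maximum on $S$ and its minimum at $t_0$, and
$$\operatorname{ROM}(\mu+a)=F_S(\mu)+16h .$$

Moreover, $(\mu+a)/17\in\mathcal L$. Adding independent noise to $(X+a)/17$ produces an observation of this curve with covariance $\Sigma$. Thus the minimax risk of $F_S$ on $K'$ is at most $17R(\operatorname{ROM})$. Theorem 1, applied to $K'$ and $T'$, completes the proof. ∎

### 3.2 II: Comparison of linear and nonlinear bands

One might expect $\ell_N$ to be replaceable by a constant, as for a single linear functional. The next result rules this out. Here and below, $N_0$ is an absolute constant.

**Theorem 3.** *Let $\gamma\in(0,1]$ and $N\ge N_0$. There are a grid $T\subset[0,1]$ of $N$ points, a point $t_0\in T$ and a covariance $\Sigma$ such that, in the setting of Theorem 2 with $d(t,t')=|t-t'|^\gamma$,*
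$$\Phi\ge c\,\ell_NR(B)>0 .$$

Peaks and the ROM are Lipschitz functions of $B\mu$, and $w_\alpha(B)\le2R(B)/\sqrt\alpha$. So the order $\ell_N$ is sharp in Theorems 1 and 2, for risks and for widths.

In the construction, the signal lives on the paths of a tree. The energies of certain blocks of observations reveal which nodes matter, and a linear estimator cannot use these energies.

We need two published facts.

- *Talagrand's comparison theorem* (Talagrand, 1987; Vershynin, 2018, Section 8.6). If a random vector $\theta$ satisfies $\mathbb E\exp\langle h,\theta\rangle\le\exp(C|h|^2)$ for all $h$, then $\mathbb E\max_{a\in\mathcal A}\langle a,\theta\rangle\le C'\,\mathbb E\max_{a\in\mathcal A}\langle a,g\rangle$ for every finite set $\mathcal A$. Here $g$ is standard Gaussian and $C'$ depends only on $C$.
- *A chi-square bound* (Birgé, 2001). A chi-square variable $\chi$ with $D$ degrees of freedom and noncentrality $\nu$ satisfies
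$$\mathbb P\big(|\chi-D-\nu|\ge2\sqrt{(D+2\nu)x}+2x\big)\le2e^{-x},\qquad x>0.\tag{9}$$

We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm.

*Proof.* We build an auxiliary problem in Steps 1–4 and embed it in the Hölder class in Step 5.

*1. A tree and a dictionary.* Fix $J\ge2$. Let $p_j=Jb^j$ and $M_j=2^{p_j}$, where $b\ge4$ is an absolute integer chosen in Step 3. A *path* is a sequence
$$\omega=(x_1,\eta_1,\dots,x_J,\eta_J),\qquad x_j\in\{1,\dots,M_j\},\quad\eta_j\in\{\pm1\}.$$
Its *node* at depth $j$ is the prefix $v_j(\omega)=(x_1,\eta_1,\dots,\eta_{j-1},x_j)$. Nodes that differ only in their last entry form a *family*. There are at most $4^{p_j}$ nodes at depth $j$, and at most $4^{p_J}$ paths.

For $1\le k<j$ put $D_{j,k}=C_04^kp_j$, with a large absolute integer $C_0$. We claim that there are vectors $\varphi_{w,k}\in\mathbb R^{D_{j,k}}$, indexed by the nodes $w$ at depth $j$, such that
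$$|\langle\varphi_{w,k},\varphi_{w',k}\rangle-\mathbf 1\{w=w'\}|\le2^{-k}\tag{10}$$
and, for $w$ uniform in any one family,
$$\|\sqrt{p_j}\langle h,\varphi_{w,k}\rangle\|_{\psi_2}\le C|h|\quad\text{for all }h.\tag{11}$$

Fix $j,k$ and draw the vectors independently from $\mathcal N(0,I/D_{j,k})$. By Bernstein's inequality, (10) fails with probability at most $2\cdot16^{p_j}\exp(-cC_0p_j)<1/2$.

Put $\lambda_m=\log(2eM_j/m)$. Then $m\lambda_m\ge\lambda_1\ge p_j\log2$ for $1\le m\le M_j$. There are at most $4^{p_j}e^{m\lambda_m}$ signed sums of $m$ distinct vectors from one family. By Gaussian concentration, each has norm at most
$$\sqrt m\big(1+\sqrt{8m\lambda_m/D_{j,k}}\big)$$
except with probability $e^{-4m\lambda_m}$. The total failure probability is at most $M_je^{-\lambda_1}<1/2$.

Fix a realization on which nothing fails. For $|h|=1$, the $m$-th largest value of $\sqrt{p_j}|\langle h,\varphi_{w,k}\rangle|$ in a family is then at most $\sqrt{p_j/m}+\sqrt{8\lambda_m}\le5\sqrt{\lambda_m}$. Since $M_j^{-1}\sum_me^{\lambda_m/2}\le2\sqrt{2e}$, this proves (11). The same argument gives (11) for orthonormal vectors in place of the $\varphi_{w,k}$.

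*2. The auxiliary problem.* The parameter $\beta$ has one coordinate per node. Let $\beta^\omega$ have the entry $\eta_j$ at $v_j(\omega)$ for each $j$, and zeros elsewhere. The targets are $\langle\beta^\omega,\beta\rangle$, one for each path.

For a node $v$ at depth $i$ and a lag $1\le k\le J-i$, put
$$s_{v,k}(\beta)=\sum_w\beta_w\varphi_{w,k},$$
where $w$ runs over the descendants of $v$ at depth $i+k$. With independent standard Gaussian noise we observe
$$y_v=\sqrt{p_i}\,\beta_v+g_v,\qquad z_{v,k}=2^{-k}\sqrt{p_{i+k}}\;s_{v,k}(\beta)+g_{v,k}.$$

On $\mathbb R^D$ let $|x|_*=\max_f|\langle f,x\rangle|$, where $f$ runs over a $1/2$-net of the unit sphere with at most $5^D$ points. Then $|x|/2\le|x|_*\le|x|$. The class $K_J$ is defined by three conditions:

- (a) $|\beta_v|\le1$ for all nodes $v$.
- (b) $|\langle\varphi_{w,k},s_{v,k}(\beta)\rangle-\beta_w|\le2^{-k}$ whenever $w$ is a descendant $k$ levels below $v$.
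- (c) $\sum_{v\in I}|s_{v,k(v)}(\beta)|_*\le2$ for every set $I$ of at most $2^{J+2}$ nodes of equal depth and all admissible lags $k(v)$.

By (10), every $\beta^\omega$ lies in $K_J$. Expanding the maxima in (c) shows that
$$K_J=\{\beta:|\langle c_l,\beta\rangle|\le1,\ l=1,\dots,L\}$$
for some vectors $c_l$, where $\log L\le C2^J4^Jp_J$. In particular, $\log\log L\le CJ$.

*3. A nonlinear estimator has bounded risk.* For $v$ at depth $i$ and a lag $k$, put $Q=16^{-k}p_{i+k}$ and $D=D_{i+k,k}\ge Q$. Say that $(v,k)$ *fires* if $|z_{v,k}|^2>D+2Q$.

The noncentrality of $|z_{v,k}|^2$ is at most $Q$ if $|s_{v,k}|\le2^{-k}$. It is at least $4Q$ if $|s_{v,k}|\ge2\cdot2^{-k}$. Call it an error if $(v,k)$ fires in the first case or fails to fire in the second. By (9) and monotonicity in the noncentrality, an error has probability at most $2e^{-x}$, where
$$x=\frac{Q^2}{64D}=\frac{p_i(b/1024)^k}{64C_0}.$$
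Choose $b$ so large that $x\ge5p_i$. The probability that any error occurs is then at most $\sum_i2J4^{p_i}e^{-5p_i}\le J^{-2}$.

*Select* a node $v$ if $(v,k)$ fires for some $k$. Estimate $\langle\beta^\omega,\beta\rangle$ by
$$\sum_{j:\ v_j(\omega)\text{ selected}}\eta_j\,y_{v_j(\omega)}/\sqrt{p_j},$$
truncated to $[-J,J]$. The event that an error occurs contributes at most $4$ to the mean squared supremum loss. Suppose now that no error occurs.

Every selected node then lies in the deterministic set
$$H=\{v:|s_{v,k}(\beta)|>2^{-k}\text{ for some }k\}.$$
By (c), $H$ has fewer than $2^{J+2}$ nodes at each depth. Uniformly in $\omega$, the noise in the estimate is therefore bounded by
$$\sum_jp_j^{-1/2}\max_{v\in H\text{ at depth }j}|g_v| .$$
This variable has $L^2$-norm at most $C\sum_j\sqrt{J/p_j}\le C$.

For the omitted terms, let $v$ be the first unselected node on $\omega$. Then $|s_{v,k}|<2\cdot2^{-k}$ for all $k$. By (b) and (10), a descendant $w$ at lag $k$ has $|\beta_w|\le4\cdot2^{-k}$. Together with (a), the omitted terms sum to at most $5$ in absolute value. The minimax risk on $K_J$ is thus at most $C$.

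*4. Linear estimators have risk at least of order $J$.* Let $\omega$ be uniform, and let $\theta^\omega$ be the mean of $(y,z)$ under $\beta^\omega$. For a vector $h$ indexed like $(y,z)$, we have $\langle h,\theta^\omega\rangle=\sum_j\eta_j\xi_j$, where
$$\xi_j=\sqrt{p_j}\Big(h_{v_j}+\sum_{k<j}2^{-k}\langle h_{v_{j-k},k},\varphi_{v_j,k}\rangle\Big),\qquad v_j=v_j(\omega).$$

Let $h^{(j)}$ collect the coordinates belonging to the $y_v$ at depth $j$ and to the $z_{v,k}$ with $\operatorname{depth}(v)+k=j$. These sets of coordinates are disjoint for different $j$. Given the first $j-1$ steps of the path, $\eta_j\xi_j$ is symmetric and has $\psi_2$-norm at most $C|h^{(j)}|$, by Step 1. Successive conditioning gives
$$\mathbb E\exp\langle h,\theta^\omega\rangle\le\exp(C|h|^2).$$

If $A$ has rows $a_\omega$, then $\langle a_\omega,\theta^\omega\rangle\ge J-\operatorname{bias}(A)$, since $\langle\beta^\omega,\beta^\omega\rangle=J$. Talagrand's theorem yields
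$$J-\operatorname{bias}(A)\le\mathbb E\max_{\omega'}\langle a_{\omega'},\theta^\omega\rangle\le C\,\mathbb E\|Ag\|_\infty .$$
Hence $\operatorname{bias}(A)+\mathbb E\|Ag\|_\infty\ge cJ$.

*5. Embedding.* The least squares estimator $\beta+\zeta$ computed from $(y,z)$ is linear and sufficient, with $\zeta$ centred Gaussian. Steps 3 and 4 therefore remain valid if only $\beta+\zeta$ is observed.

Take one grid point $t_\omega$ per path and two grid points $t_l,t_l'$ per constraint. Define
$$(\Gamma\beta)(t_\omega)=\langle\beta^\omega,\beta\rangle,\qquad(\Gamma\beta)(t_l)=0,\qquad(\Gamma\beta)(t_l')=\langle c_l,\beta\rangle .$$
The map $\Gamma$ is injective because of the constraints (a). Choose $J$ maximal such that at most $N$ points are needed, so that $J\ge c\ell_N$. Add points with value $0$ until there are $N$, and let $t_0$ be one of the points $t_l$.

For large $\Lambda$, the points can be placed in $[0,1]$ so that $d=\Lambda|t-t'|^\gamma$ equals $1$ on each pair $(t_l,t_l')$ and is at least $2J$ on all other pairs. Let $\epsilon=\Gamma\zeta$. Then $\Gamma K_J\subset\mathcal L$, and Step 4 gives $\Phi\ge cJ$.

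For arbitrary $\mu\in\mathcal L$, the data reveal $\mu$ modulo the range of $\Gamma$ exactly. Let $\mu^\circ$ be the element of $\mathcal L$ of least Euclidean norm in this coset. Then $\mu-\mu^\circ=\Gamma\beta$ for a unique $\beta$, and the constraints on the pairs $(t_l,t_l')$ show that $\beta/2\in K_J$. From $X-\mu^\circ$ we recover $\beta+\zeta$. After halving this vector and adding independent noise, Step 3 estimates all $\mu(t_\omega)$ with supremum risk at most $C$. At the remaining points, $\mu^\circ$ has error at most $2$.

Thus $R(B)\le C$, and $R(B)>0$ by (2) and (3). Dividing the curves and the noise by $\Lambda$ leaves $\Phi/R(B)$ unchanged and gives the stated metric. ∎

### 3.3 III: Classes without symmetry

Shape restrictions lead to convex classes that are not symmetric. Donoho's theorem for one linear functional is unaffected by this. For bands, the order of the loss changes.

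**Theorem 4.** *For $N\ge N_0$, the supremum of $\Phi/R(B)$ over all $q,\Sigma,B$ and all compact convex $K$ with $R(B)>0$ lies between two absolute multiples of $\sqrt{\log N/\log\log N}$.*

*Proof.* Put $K_0=(K-K)/2$ and $R=R(B)$. Optimizing over $z$ in (1), row by row, shows that $K$ and $K_0$ have the same value $\Phi$.

*Upper bound.* Every $v\in K_0$ has a centre $o(v)$ with $o(v)\pm v\in K$. The two-point bound on this segment gives
$$\|Bv\|_\infty\le CR(1+|v|_\Sigma)\tag{12}$$
for $v\in K_0$ in the range of $\Sigma$.

Apply Lemma 1 to $K_0$. Write $u_t$ for the values of $u$ and $\pi_t$ for their probabilities. Call $t$ *rare* if $\pi_t<(2N)^{-2}$. By (6) and (12), the rare indices contribute at most $CR\sum_{t\text{ rare}}\sqrt{\pi_t}\le CR$ to $\mathbb E\|Bu\|_\infty$. All other indices satisfy $|u_t|_\Sigma^2\le4\log(2N)$.

Put
$$k=\lfloor(\log2N)^{1/4}\rfloor\ge4,\qquad s=\Big(\frac{\log k}{8\log2N}\Big)^{1/2}\le\frac1k,\qquad\delta=\frac{5R}s .$$
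Suppose that $k$ non-rare values $v_1,\dots,v_k$ were pairwise more than $\delta$ apart in $\|B\cdot\|_\infty$. Let $\bar o$ be the average of their centres. The points $\bar o+sv_i$ lie in $K$, and their laws have Kullback–Leibler divergence at most $(\log k)/4$ from $\mathbb P_{\bar o}$. Fano's inequality would give $R\ge s\delta/4$, a contradiction.

The non-rare values therefore split into fewer than $k$ groups of diameter at most $2\delta$. Let the rare values form one more group, and let $\rho$ be the group containing $u$. By (6), $\mathbb E\big|\mathbb E[u\mid\rho]\big|_\Sigma^2\le2\log k$. Using (12) again,
$$\Phi/2\le\mathbb E\|Bu\|_\infty\le CR+2\delta+\mathbb E\big\|B\,\mathbb E[u\mid\rho]\big\|_\infty\le CR\Big(\frac1s+\sqrt{\log k}\Big).$$
This is the required bound.

*Lower bound.* Let $N_1=\lfloor N/2\rfloor$, $r=\sqrt{\log N}$ and
$$K=\Big\{(x,y)\in\mathbb R^{2N_1}:|x_i|\le y_i\text{ for all }i,\ \sum_iy_i\le r\Big\}.$$
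Observe $x$ in standard Gaussian noise and $y$ without noise. Let $B$ be the identity, with an extra zero row if $N$ is odd.

Estimate $x_i$ by its observation if $y_i\ge1$, and by $0$ otherwise. At most $r$ noisy observations are used, so $R\le C\sqrt{\log r}$.

On the other hand, $K_0$ contains $(re_i,0)$ for every unit coordinate vector $e_i$. If a matrix $A$ has bias below $r/4$ on $K_0$, the $x$-parts of its first $N_1$ rows are pairwise at least $1/2$ apart. Sudakov's minoration then gives $\mathbb E\|A\epsilon\|_\infty\ge c\sqrt{\log N}$. Hence $\Phi\ge cr$. ∎

All four theorems concern Gaussian errors with known covariance and a given class $K$. We have not addressed the estimation of $\Sigma$ or of the phases. Theorem 3 shows that the second inequality in (2) can lose the full order $\log\log N$. Whether the first can lose more than a constant for symmetric classes remains open.

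## References

Bastian, P., Basu, R., and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. *The Annals of Applied Statistics*, 18(4):3109–3129.

Bastian, P., Basu, R., and Dette, H. (2025). Uniform confidence bands for joint angles across different fatigue phases. arXiv:2502.08430.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, pages 113–133. IMS.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24(6):2524–2535.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2):1012–1041.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statistica Sinica*, 21(4):1735–1765.

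Dette, H., Kokot, K., and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *The Annals of Statistics*, 48(2):1168–1192.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, 44(6):2695–2725.

Donoho, D. L. (1994a). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270.

Donoho, D. L. (1994b). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, 99:145–170.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47.

Ibragimov, I. A. and Khasminskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and its Applications*, 29(1):18–32.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14(1):458–502.

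Knafl, G., Sacks, J., and Ylvisaker, D. (1985). Confidence bands for regression functions. *Journal of the American Statistical Association*, 80:683–691.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(1):351–386.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and its Applications*, 38(4).

Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory of Probability and its Applications*, 38(1).

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
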